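\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cW{\mathcal{W}}
\def\ii{\mathrm{i}}
\allowdisplaybreaks

\title{Sharp Positivity of the Differential Neural Tangent Kernel\\ for Every Activation and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The differential neural tangent kernel (DNTK) governs the training of wide physics-informed neural networks. Jin and Wu proved that its Gram matrices are positive definite for RePU and for smooth non-polynomial activations. In this work, we show that for networks with bias and of any depth, positivity holds exactly when the activation is not a polynomial. We assume only the regularity used to define the kernel, and allow weak and nonlocal constraints. We then determine the worst-case size of the smallest eigenvalue. For $q$-separated points and operators of order $r$, it is bounded below by $\sum_{n\ge 1/q}n^re^{-1/(nq^2)}b_n$, where $b_n$ are the power series coefficients of the kernel, and this bound is attained in every dimension $d\ge2$. Both statements hold up to a constant factor and a constant rescaling of $q$. These constants do not depend on the activation, the depth or the number of points.
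\end{abstract}

\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{Raissi} solve a partial differential equation (PDE) by fitting a neural network (NN) to the equation and its boundary conditions at collocation points. Although the loss is nonconvex, the training of wide networks can be analyzed through the neural tangent kernel (NTK) \cite{Jacot}. For a linear PDE, the residual then follows approximately a linear system driven by a Gram matrix. The smallest eigenvalue of this matrix determines the guaranteed convergence rate and the required width; see, e.g., \cite{Gao,Lyu}.

For regression, Carvalho et al.\ \cite{Carvalho} proved that this eigenvalue is positive for essentially all non-polynomial activations. For PINNs, Jin and Wu \cite{JW} introduced the differential neural tangent kernel (DNTK). Their main result \cite[Theorem 2]{JW} is its positivity for networks with bias, at every depth and for all linear differential operators, provided that the activation is RePU (a power of ReLU) or is smooth and non-polynomial. Two later works concern two-layer NNs. Lyu \cite{Lyu} identified the null space for pointwise, weak and nonlocal constraints under analyticity assumptions, and gave a lower bound depending on the individual design. Jin and Wu \cite{JW2} bounded the extreme eigenvalues for the Poisson equation and bias-free RePU networks.

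These results leave two questions. First, for a general activation of finite smoothness, \cite{JW} reduces positivity to a difference-differential equation, which is left unsolved. Second, the theorem gives no estimate of the eigenvalue. The bounds in \cite{JW2} rely on the homogeneity of RePU and the symmetry of the Laplacian, and their upper and lower estimates do not match. Other activations, general operators, bias terms and deep NNs (DNNs) are all listed in \cite[Remark 2]{JW2} as lying outside that method.

In this work, we answer both questions in the setting of \cite[Theorem 2]{JW}. Theorem \ref{T:pos} characterizes positivity. Theorem \ref{T:main}, the main result, gives matching bounds on the worst-case smallest eigenvalue by one formula, valid for every activation and every depth. Theorems \ref{T:jump} and \ref{T:sine} evaluate the formula in two cases, and show that depth may or may not change the order of the eigenvalue. The main tools are the radial expansion in Definition \ref{D:exp}, which reduces a network of any depth to tensor powers of its input, and the estimate for these powers in Proposition \ref{P:lower}.

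Section \ref{S:DNTK} contains the setting and the main results. Section \ref{S:shallow} treats the building blocks arising from shallow NNs, and Section \ref{S:deep} passes to DNNs. Section \ref{S:disc} discusses limitations, and the proofs are in the appendices. We write $c,C$ for positive constants that may change from line to line, and $a\asymp b$ for $cb\le a\le Cb$.

\section{Differential Neural Tangent Kernel}\label{S:DNTK}

\subsection{Preliminary}
Fix a depth $L\ge2$, a bias weight $\gamma>0$, a maximal order $m\ge0$ of the differential operators, and a ball $\Omega=\{x\in\R^d:|x|\le R\}$ containing the physical domain. The network is
\[
f^{(1)}(x)=W^{(1)}x+\gamma b^{(1)},\qquad
f^{(\ell+1)}(x)=d_\ell^{-1/2}W^{(\ell+1)}\sigma(f^{(\ell)}(x))+\gamma b^{(\ell+1)},\quad 1\le\ell<L,
\]
with widths $d_\ell$ and i.i.d.\ standard Gaussian parameters. Let $\cW^j$ be the class of functions on $\R$ whose distributional derivatives of orders $0,\dots,j$ are functions bounded in absolute value by a polynomial. The following assumption is in force throughout.

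\begin{assumption}\label{A}
The activation $\sigma$ belongs to $\cW^{m+1}$. In particular, $\sigma\in C^m(\R)$.
\end{assumption}

This covers \cite[Assumption 1]{JW}, where for $m=0$ we understand $\sigma$ to be continuous. The scalar infinite width kernels are given by $\Sigma^{(1)}(x,y)=\Theta^{(1)}(x,y)=\gamma^2+x\cdot y$ and
\begin{equation}\label{E:rec}
\begin{aligned}
\Sigma^{(\ell+1)}(x,y)&=\gamma^2+\E[\sigma(f_\ell(x))\sigma(f_\ell(y))],\\
\Theta^{(\ell+1)}(x,y)&=\Sigma^{(\ell+1)}(x,y)+\E[\sigma'(f_\ell(x))\sigma'(f_\ell(y))]\,\Theta^{(\ell)}(x,y),
\end{aligned}
\end{equation}
where $f_\ell$ is a centered Gaussian process with covariance $\Sigma^{(\ell)}$. The letter $K$ stands for either $\Sigma^{(L)}$ or $\Theta^{(L)}$. For a family $X=\{\Lambda_1,\dots,\Lambda_N\}$ of bounded linear functionals on $C^m(\Omega)$, let
\[
K(X)=\big[\Lambda_i^x\Lambda_j^yK(x,y)\big]_{i,j=1}^N .
\]
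Following \cite{JW}, the \emph{marked point} $x^{\cA}$ is the functional $u\mapsto\cA u(x)$, where $\cA$ is a linear differential operator of order at most $m$. For marked points, $K(X)$ is the matrix $\Sigma_\infty^{(L)}(X)$ or $\Theta^{(L)}_\infty(X)$ of \cite{JW}; see Section \ref{S:deep}.

Consider $X=\{x_i^{\cA_i}\}_{i=1}^N$ with $x_i\in\Omega$ and $\cA_iu(x_i)=\sum_{|\alpha|\le m}c_{i\alpha}\partial^\alpha u(x_i)$, where for each $i$ some $c_{i\alpha}$ is nonzero. The order of $\cA_i$ at $x_i$ and the size of its principal part are
\[
m_i=\max\{|\alpha|:c_{i\alpha}\ne0\},\qquad p_i=\Big(\sum_{|\alpha|=m_i}c_{i\alpha}^2\Big)^{1/2}.
\]
We call $X$ \emph{$q$-separated} if $|x_i-x_j|\ge q$ for all $i\ne j$.

\subsection{Motivation of the profile}
Let $h_n$ be the orthonormal Hermite polynomials, $Z\sim\mathcal N(0,1)$, and
\[
a_n(\tau,s)=\E[\tau(sZ)h_n(Z)],\qquad s(x)=\sqrt{\gamma^2+|x|^2},\qquad
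\omega(x)=\frac{(\gamma,x)}{s(x)},\qquad \rho(x,y)=\omega(x)\cdot\omega(y).
\]
For fixed $x$, define power series with nonnegative coefficients by $S_1(z)=T_1(z)=s(x)^2z$ and
\begin{equation}\label{E:series}
S_{\ell+1}=\gamma^2+\sum_{k\ge0}a_k(\sigma,s_\ell)^2\Big(\frac{S_\ell}{s_\ell^2}\Big)^k,\qquad
T_{\ell+1}=S_{\ell+1}+T_\ell\sum_{k\ge0}a_k(\sigma',s_\ell)^2\Big(\frac{S_\ell}{s_\ell^2}\Big)^k,
\end{equation}
where $s_\ell^2=s_\ell(x)^2=S_\ell(1)=\Sigma^{(\ell)}(x,x)\ge\gamma^2$. Let $b_n(x)$ be the coefficient of $z^n$ in $S_L$ if $K=\Sigma^{(L)}$, and in $T_L$ if $K=\Theta^{(L)}$. It depends on $x$ only through $|x|$. These are the usual power series of neural kernels on a sphere \cite{Daniely,Murray}: one has $K(x,y)=\sum_nb_n(x)\rho(x,y)^n$ when $|y|=|x|$.

The kernel $\rho^n$ resembles a Gaussian of width $n^{-1/2}$. This suggests that each order of differentiation contributes a factor $n$, and that resolving the spacing $q$ costs a factor $e^{-1/(nq^2)}$. Moreover, $\rho^n$ has degree $n$, so it should not resolve this spacing at all when $n\ll1/q$. These considerations motivate the following quantity.

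\begin{definition}
For $0\le r\le m$ and $q>0$, the \textbf{profile} of $K$ is
\[
\Phi_r(x,q)=\sum_{n\ge1/q}n^r\exp\Big(-\frac1{nq^2}\Big)b_n(x).
\]
\end{definition}

\subsection{Main results}
The first theorem removes the restriction on the activation in \cite[Theorem 2]{JW}.

\begin{theorem}\label{T:pos}
If $\sigma$ is not a polynomial, then for every finite family $X=\{\Lambda_i\}_{i=1}^N\subset C^m(\Omega)^*$,
\[
\ker K(X)=\Big\{w\in\R^N:\sum_iw_i\Lambda_i=0\Big\}.
\]
In particular, $K(X)$ is positive definite if and only if the $\Lambda_i$ are linearly independent. If $\sigma$ is a polynomial, then $K(X)$ is singular whenever $N$ is large enough.
\end{theorem}

Nonzero marked points at distinct locations are linearly independent, so Theorem \ref{T:pos} contains \cite[Theorem 2]{JW}. It also covers cubic splines for second-order equations, ELU for first-order equations, and fractional powers $t_+^a$ with $a\ge m+1$. The constraints may include several operators at one point, weak residuals and integrals. The next theorem is the main result.

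\begin{theorem}\label{T:main}
The following hold for every $L\ge2$ and every $\sigma\in\cW^{m+1}$.
\begin{itemize}
\item[(i)] There is $c=c(d,m,\gamma,R)>0$ such that for all $q\in(0,1]$ and all $q$-separated $X=\{x_i^{\cA_i}\}_{i=1}^N$,
\[
w^\top K(X)w\ \ge\ c\sum_{i=1}^Np_i^2\,\Phi_{m_i}(x_i,cq)\,w_i^2,\qquad w\in\R^N.
\]
\item[(ii)] Let $d\ge2$, $0<R_0\le\min\{1,R\}$ and $D=\{x:R_0\le|x|\le R\}$. There is $C=C(m,\gamma,R_0,R)$ with the following property. For all $x\in D$, $q\in(0,R_0]$ and $0\le r\le m$, some $q$-separated $X$ with $|x_i|=|x|$, $m_i=r$ and $p_i=1$ for all $i$ satisfies
\[
\lambda_{\min}(K(X))\le C\,\Phi_r(x,Cq).
\]
\end{itemize}
\end{theorem}

In the setting of (ii), let $\lambda_r(q)$ be the infimum of $\lambda_{\min}(K(X))$ over all $q$-separated $X$ in $D$ with $m_i=r$ and $p_i=1$. Then
\begin{equation}\label{E:two}
c\inf_{x\in D}\Phi_r(x,cq)\ \le\ \lambda_r(q)\ \le\ C\inf_{x\in D}\Phi_r(x,Cq),
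\end{equation}
with constants independent of $\sigma$ and $L$. The bound in (i) involves neither $N$ nor the lower order coefficients of the operators. It is strictly positive for $w\neq0$ and every non-polynomial $\sigma$, by \eqref{E:compare} below.

We say that $\sigma$ \emph{has a jump of order} $k$ if $\sigma\in\cW^k$ and $\sigma^{(k)}$ is the sum of a function in $\cW^1$ and a nonconstant step function with finitely many jumps. Examples are ReLU$^k$ and, with $k=2$, ELU. For such activations, the upper bound holds for arbitrary operators and in all dimensions.

\begin{theorem}\label{T:jump}
Let $\sigma$ have a jump of order $k\ge m+1$. Put $\nu=2k+1$ if $K=\Sigma^{(L)}$ and $\nu=2k-1$ if $K=\Theta^{(L)}$. There are $c,C>0$, depending only on $\sigma,L,d,m,\gamma,R$, such that the following hold.
\begin{itemize}
\item[(i)] If $X$ is $q$-separated with $q\le1$, then $w^\top K(X)w\ge c\sum_ip_i^2q^{\nu-2m_i}w_i^2$ for all $w\in\R^N$.
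\item[(ii)] Let $r\le m$. If a ball of radius $h\le1$ contains more than $\binom{k+d}{d}$ points $x_i$ with $m_i\le r$ and $\max_\alpha|c_{i\alpha}|\le\kappa$, then $\lambda_{\min}(K(X))\le C\kappa^2h^{\nu-2r}$.
\end{itemize}
\end{theorem}

For example, consider the Poisson equation in dimension $d\ge2$, with $\sigma=\mathrm{ReLU}^k$, $k\ge3$, and the Dirichlet rows multiplied by a weight $\lambda>0$. Suppose that the points are $q$-separated, and that both the interior and the boundary points have fill distance $O(q)$ in a smooth domain. Then, at every depth and for small $q$,
\[
\lambda_{\min}(\Theta^{(L)}(X))\asymp\min\{q^{2k-5},\lambda^2q^{2k-1}\}.
\]
Thus the boundary rows are the bottleneck until $\lambda$ reaches the order $q^{-2}$.

Jin and Wu \cite{JW} suggested that depth enhances positivity. In Theorem \ref{T:jump}, depth affects only the constants. For the sine activation, every additional layer improves the order. Let $\log_j$ be the $j$-fold iterated logarithm, with $\log_0t=t$.

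\begin{theorem}\label{T:sine}
Let $\sigma=\sin$, $d\ge2$ and $0\le r\le m$. For each fixed $L\ge2$,
\[
\log\frac1{\lambda_r(q)}\asymp\frac1q\log_{L-1}\frac1q\qquad\text{as }q\to0.
\]
\end{theorem}

\subsection{Comparison with existing results}
For the NTK, a standard route to lower bounds is to expand in Hermite polynomials and estimate one Hadamard power of the data Gram matrix \cite{Oymak,Panigrahi,Nguyen}. Diagonal dominance of this power requires a degree $n\gtrsim q^{-2}$. Proposition \ref{P:lower} reaches $n\gtrsim q^{-1}$ and allows derivatives, and this range is needed for \eqref{E:two}. Its proof adapts the band-limited test functions used in stability estimates for radial basis functions \cite{NW}, \cite[Chapter 12]{Wendland}. For ReLU and data on a sphere, separation bounds are given in \cite{Karhadkar}. For $m=0$, the exponents in Theorem \ref{T:jump} agree with the Sobolev description of neural kernels on the sphere in \cite{HS}.

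For the DNTK, the case $L=2$ of Theorem \ref{T:pos} is a dual form of the classical density of shallow networks in $C^m$, and we use the mollification argument presented in \cite{Pinkus}. The description of the null space by relations among the constraints is due to Lyu \cite{Lyu} for two-layer analytic networks with bounded initialization. The new point in Theorem \ref{T:pos} is the passage to every depth at the stated regularity. The bounds in \cite{JW2} have explicit constants and concern $\gamma=0$, so they are not special cases of ours.

\section{DNTK for shallow NNs}\label{S:shallow}

We use two standard identities. If $Z,Z'$ are standard Gaussians with correlation $z$, then
\begin{equation}\label{E:Mehler}
\E[\tau(sZ)\tau(s'Z')]=\sum_{n\ge0}a_n(\tau,s)a_n(\tau,s')z^n,\qquad
s\,a_{n-1}(\tau',s)=\sqrt n\,a_n(\tau,s),
\end{equation}
for $\tau\in\cW^0$ and $\tau\in\cW^1$, respectively. Hence
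\[
\Sigma^{(2)}(x,y)=\gamma^2+\sum_{n\ge0}a_n(\sigma,s(x))\,a_n(\sigma,s(y))\,\rho(x,y)^n,
\qquad \rho(x,y)^n=\omega(x)^{\otimes n}\cdot\omega(y)^{\otimes n}.
\]
So the building blocks are the maps $\omega^{\otimes n}$, on which functionals act componentwise. The following results are proved in Appendix \ref{A:shallow}.

\begin{proposition}\label{P:dense}
Let $\sigma$ be non-polynomial and $\Lambda\in C^m(\Omega)^*$. If $\Lambda\big(a_n(\sigma,s(\cdot))\,\omega^{\otimes n}\big)=0$ for all $n\ge1$, then $\Lambda=0$.
\end{proposition}

The next two propositions do not involve the activation.

\begin{proposition}\label{P:lower}
There are $c,C>0$, depending only on $d,m,\gamma,R$, with the following property. Let $q\in(0,1]$, let $x_1,\dots,x_N\in\Omega$ be $q$-separated, and let $\Lambda u=\sum_i\sum_{|\alpha|\le m}c_{i\alpha}\partial^\alpha u(x_i)$ with arbitrary real $c_{i\alpha}$. Then
\[
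|\Lambda\omega^{\otimes n}|^2\ge c\exp\Big(-\frac C{nq^2}\Big)\sum_{i,\alpha}n^{|\alpha|}c_{i\alpha}^2\qquad\text{for all }n\ge C/q .
\]
\end{proposition}

Both the threshold and the exponential factor are attained on a circle. Let $\partial_\theta$ denote the angular derivative in the first two coordinates.

\begin{proposition}\label{P:circle}
Let $d\ge2$, $0<R_0\le\varrho\le R$, $0\le r\le m$, and let $J\ge1$ be an integer. Put
\[
x_j=\varrho\Big(\cos\frac{\pi j}J,\sin\frac{\pi j}J,0,\dots,0\Big),\qquad
\Lambda u=\frac1{\sqrt{2J}}\sum_{j=1}^{2J}(-1)^j\partial_\theta^ru(x_j).
\]
Then $\Lambda\omega^{\otimes n}=0$ for $n<J$, and $|\Lambda\omega^{\otimes n}|^2\le Cn^re^{-J^2/(16n)}$ for $n\ge J$, with $C=C(m,\gamma,R_0,R)$.
\end{proposition}

Finally, Theorem \ref{T:jump} requires an estimate of Hermite tails that is uniform in the variance.

\begin{proposition}\label{P:tail}
If $\sigma$ has a jump of order $k$, then $\sum_{j\ge n}a_j(\sigma,s(x))^2\ge cn^{-k-1/2}$ for all $n\ge1$ and $x\in\Omega$.
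\end{proposition}

\section{DNTK for DNNs}\label{S:deep}

We first represent the kernels by differentiable feature maps. The proofs for this section are in Appendix \ref{A:deep}. An isonormal process on a real Hilbert space $H$ is a linear isometry $W$ from $H$ onto a space of centered Gaussian variables.

\begin{lemma}\label{L:chain}
Let $\phi\in C^j(\R^d;H)$ with $\|\phi\|\ge\gamma$, let $f(x)=W(\phi(x))$, and let $\tau\in\cW^j$. Then $\tau(f)\in C^j(\R^d;L^2)$, and for $|\alpha|\le j$,
\begin{equation}\label{E:Faa}
\partial^\alpha\tau(f)=\sum_{\pi\in\Pi_\alpha}\tau^{(|\pi|)}(f)\prod_{B\in\pi}\partial^Bf ,
\end{equation}
where $\Pi_\alpha$ is the set of partitions of the $|\alpha|$ differentiations in $\partial^\alpha$.
\end{lemma}

Set $\phi_1(x)=\psi_1(x)=(\gamma,x)$ and, with isonormal processes $W_\ell$,
\[
f_\ell=W_\ell(\phi_\ell),\qquad \phi_{\ell+1}=(\gamma,\sigma(f_\ell)),\qquad
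\psi_{\ell+1}=\big(\phi_{\ell+1},\,\sigma'(f_\ell)\otimes\psi_\ell\big).
\]
By Lemma \ref{L:chain} these maps are of class $C^m$. By \eqref{E:rec}, $\Sigma^{(\ell)}(x,y)=\langle\phi_\ell(x),\phi_\ell(y)\rangle$ and $\Theta^{(\ell)}(x,y)=\langle\psi_\ell(x),\psi_\ell(y)\rangle$. Let $\Psi\in\{\phi_L,\psi_L\}$ be the feature map of $K$. For $\Lambda\in C^m(\Omega)^*$, define the vector $\Lambda\Psi$ by $\langle\Lambda\Psi,h\rangle=\Lambda\langle\Psi(\cdot),h\rangle$. Then $K(X)$ is well defined, and
\begin{equation}\label{E:form}
w^\top K(X)w=\|\Lambda\Psi\|^2,\qquad\Lambda=\sum_iw_i\Lambda_i .
\end{equation}
Applying \eqref{E:Faa} and the Leibniz rule to $\langle\cA\phi_{\ell+1}(x),\mathcal B\phi_{\ell+1}(y)\rangle$ and $\langle\cA\psi_{\ell+1}(x),\mathcal B\psi_{\ell+1}(y)\rangle$ gives exactly the recursions defining $\Sigma_\infty^{(\ell+1)}$ and $\Theta_\infty^{(\ell+1)}$ in \cite[Section 4]{JW}. For a single operator, this identification with derivatives of the scalar kernels appears in \cite{Gan}.

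The idea is now to expand the scalar kernel before applying any operator.

\begin{definition}\label{D:exp}
A \textbf{radial expansion} of a kernel $F$ on $\R^d$ is a countable family of \textbf{terms} $(g_t,n_t)$, with radial functions $g_t\in C^m(\R^d)$ and integers $n_t\ge0$, such that
\[
F(x,y)=\sum_tg_t(x)g_t(y)\rho(x,y)^{n_t}.
\]
Its \textbf{series} at $x$ is $\sum_tg_t(x)^2z^{n_t}$.
\end{definition}

\begin{proposition}\label{P:exp}
The kernel $K$ has a radial expansion such that $b_n(x)=\sum_{t:\,n_t=n}g_t(x)^2$ and
\begin{equation}\label{E:split}
\|\Lambda\Psi\|^2=\sum_t\big|\Lambda(g_t\,\omega^{\otimes n_t})\big|^2,\qquad\Lambda\in C^m(\Omega)^*.
\end{equation}
If $\sigma$ is not constant, there are countably many $G_\iota\in C^m(\R^d)$ without a common zero such that the expansion contains the terms $(G_\iota\,a_n(\sigma,s(\cdot)),n)$ for all $\iota$ and all $n\ge1$. In this case there is also $c=c(\sigma,L,\gamma,R)>0$ such that, for $n\ge1$ and $x\in\Omega$,
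\begin{equation}\label{E:compare}
b_n(x)\ge c\,a_n(\sigma,s(x))^2\ \text{ if }K=\Sigma^{(L)},\qquad
b_n(x)\ge c\,n\,a_n(\sigma,s(x))^2\ \text{ if }K=\Theta^{(L)}.
\end{equation}
\end{proposition}

The functions $g_t$ are complicated, and we have no bounds on their derivatives. None are needed: by the Leibniz rule, the principal part of $u\mapsto\cA_i(g_tu)(x_i)$ is $g_t(x_i)$ times that of $\cA_i$, and Proposition \ref{P:lower} allows us to discard the lower order coefficients. This is why the constants in Theorem \ref{T:main} are independent of $\sigma$ and $L$.

\section{Discussions}\label{S:disc}

We have characterized the positivity of the infinite width DNTK with bias, and determined its worst-case smallest eigenvalue on separated points. Since the limit kernel is diagonal in the output index, Theorem \ref{T:pos} extends to coupled systems by summing \eqref{E:form} over the outputs.

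There are several limitations. For a general activation, the upper bound is a worst-case statement, proved for $d\ge2$ and radii bounded away from zero. We do not track the dependence of the constants on $d$, and we do not treat finite width or $\gamma=0$. For weak and nonlocal constraints, the result is only qualitative.

\appendix

\section{Proofs for Section \ref{S:shallow}}\label{A:shallow}

\subsection{Proof of Proposition \ref{P:dense}}
The map sending $\xi\in\R^{d+1}$ to the function $x\mapsto\sigma(\xi\cdot(\gamma,x))$ is continuous into $C^m(\Omega)$ and has polynomial growth. Let $F(\xi)$ be the value of $\Lambda$ on this function. For a unit vector $\omega$ we have $h_n(\xi\cdot\omega)=\sum_{|\beta|=n}\sqrt{n!/\beta!}\,\omega^\beta h_\beta(\xi)$, where $h_\beta$ are the product Hermite polynomials. Thus, for standard Gaussian $\xi$ and $|\beta|=n\ge1$,
\[
\E[F(\xi)h_\beta(\xi)]=\sqrt{n!/\beta!}\;\Lambda\big(a_n(\sigma,s(\cdot))\,\omega^\beta\big)=0 .
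\]
Hence the continuous function $F$ is constant. Since $\gamma>0$, this says that $\Lambda^x\sigma(u\cdot x+v)$ does not depend on $(u,v)\in\R^d\times\R$. Convolving in $v$, the same holds with $\sigma*\eta$ in place of $\sigma$, for any $\eta\in C_c^\infty(\R)$. Applying $\partial_v\partial_u^\alpha$ at $u=0$ gives
\[
(\sigma*\eta)^{(|\alpha|+1)}(v)\,\Lambda(x^\alpha)=0 .
\]
As $\sigma$ is not a polynomial, the first factor is nonzero for some $\eta$ and $v$. So $\Lambda$ vanishes on polynomials, which are dense in $C^m(\Omega)$. \qed

\subsection{Proof of Proposition \ref{P:lower}}
For $x,y\in\Omega$,
\begin{equation}\label{E:geom}
1-\rho(x,y)^2=\frac{\gamma^2|x-y|^2+|x|^2|y|^2-(x\cdot y)^2}{s(x)^2s(y)^2}\ge c|x-y|^2,\qquad|\nabla_x\rho(x,y)|\le C|x-y|,
\end{equation}
where the second bound holds because $\rho$ is smooth and is maximal on the diagonal. Let $A\ge2m+2$ be a constant to be fixed in Step 3. Until then, $c$ and $C$ do not depend on $A$. Assume $n\ge A^2/q$, and put
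\[
\delta=\min\{q,n^{-1/2}\},\qquad M=A/\delta,\qquad t=M/n,\qquad\beta_{i\alpha}=M^{|\alpha|}c_{i\alpha}.
\]
Then $t\le1$ and $A^2\le n\le M^2/A^2$. Write $\beta_i=(\beta_{i\alpha})_\alpha$ and $r_{ij}=|x_i-x_j|$.

\emph{Step 1: test vectors.} Choose linear isometries $U_i:\R^d\to\omega(x_i)^\perp\subset\R^{d+1}$, and set $v_i(x)=U_i^\top\omega(x)$. Then $|v_i(x)|^2=1-\rho(x,x_i)^2$. By \eqref{E:geom}, the singular values of the Jacobian $D_i$ of $v_i$ at $x_i$ lie in $[c,C]$. For $\xi\in\R^d$ with $|\xi|\le1$, let
\[
\zeta_i(\xi)=\omega(x_i)+\ii tU_i\xi,\qquad
u_i(x,\xi)=\omega(x)\cdot\zeta_i(\xi)=\rho(x,x_i)+\ii t\,\xi\cdot v_i(x),
\]
where the dot product is bilinear. Note that $|u_i|\le1$, since $t\le1$. Define
\[
Q_{ij}(\xi)=\sum_\alpha c_{j\alpha}\,\partial_x^\alpha(u_i^n)(x_j,\xi),\qquad
Q_i=\sum_jQ_{ij}=(\Lambda\omega^{\otimes n})\cdot\zeta_i^{\otimes n},\qquad
P_i(\xi)=\sum_\alpha\beta_{i\alpha}(\ii D_i^\top\xi)^\alpha .
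\]
Fix a smooth $\chi\ge0$, compactly supported in the open unit ball, with $\int\chi=1$. The polynomial $P_i$ is nonzero when $\beta_i\neq0$, and $D_i$ ranges over a compact set of invertible matrices. Hence
\begin{equation}\label{E:P}
\int|P_i|^2\chi\,d\xi\asymp|\beta_i|^2 .
\end{equation}

\emph{Step 2: diagonal terms.} With $(n)_k=n!/(n-k)!$, the chain rule gives
\begin{equation}\label{E:power}
M^{-|\alpha|}\partial_x^\alpha(u_i^n)=\sum_{\pi\in\Pi_\alpha}\frac{(n)_{|\pi|}}{n^{|\pi|}}\,u_i^{\,n-|\pi|}\prod_{B\in\pi}\frac{n\,\partial_x^Bu_i}{M^{|B|}} .
\end{equation}
Each factor of the product is affine in $\xi$. If $|B|\ge2$, its coefficients are at most $Cn/M^2\le CA^{-2}$. If $|B|=1$, it has the form
\[
\frac nM\partial_k\rho(x,x_i)+\ii\,\xi\cdot\partial_kv_i(x).
\]
Its coefficients are then at most $C(1+M|x-x_i|)$, by \eqref{E:geom} and $n\le M^2$, and at $x=x_i$ it equals $\ii(D_i^\top\xi)_k$. Since $u_i(x_i,\xi)=1$ and $(n)_k/n^k=1+O(A^{-2})$ for $k\le m$, we obtain
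\begin{equation}\label{E:diag}
|Q_{ii}(\xi)-P_i(\xi)|\le CA^{-2}|\beta_i|,\qquad|\xi|\le1 .
\end{equation}

\emph{Step 3: off-diagonal terms.} Let $j\ne i$, so that $Mr_{ij}\ge A$. Put $v=v_i(x_j)$ and $u=u_i(x_j,\cdot)$. By \eqref{E:power}, $Q_{ij}\overline{P_i}=\sum_{k=0}^mu^{n-k}V_k$, where the $V_k$ are polynomials in $\xi$ of degree at most $2m$, with coefficients at most $C(Mr_{ij})^m|\beta_i||\beta_j|$. Let $\partial$ be the derivative in $\xi$ in the direction $v/|v|$, and let $p=m+d+1$. Since $\partial u=\ii t|v|$,
\[
u^{n-k}=\frac{(n-k)!}{(n-k+p)!}\,(\ii t|v|)^{-p}\,\partial^p\big(u^{n-k+p}\big).
\]
As $n\ge2m$, the scalar factor has modulus at most $(2/(M|v|))^p\le C(Mr_{ij})^{-p}$. Integrating by parts $p$ times and using $|u|\le1$ yields
\[
\Big|\int Q_{ij}\overline{P_i}\,\chi\,d\xi\Big|\le C(Mr_{ij})^{-d-1}|\beta_i||\beta_j| .
\]
The points are $\delta$-separated, so a volume comparison gives $\sum_{j\ne i}(Mr_{ij})^{-d-1}\le CA^{-d-1}$. Together with \eqref{E:P}, \eqref{E:diag} and $2|\beta_i||\beta_j|\le|\beta_i|^2+|\beta_j|^2$, this shows
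\[
\operatorname{Re}\sum_i\int Q_i\overline{P_i}\,\chi\,d\xi\ge(c-CA^{-2})\sum_i|\beta_i|^2 .
\]
Fix $A$ so that $CA^{-2}\le c/2$. The Cauchy--Schwarz inequality and \eqref{E:P} then give
\begin{equation}\label{E:low}
\int\sum_i|Q_i|^2\chi\,d\xi\ge c\sum_i|\beta_i|^2\ge c\sum_{i,\alpha}n^{|\alpha|}c_{i\alpha}^2 .
\end{equation}

\emph{Step 4: the Gram matrix of the test vectors.} Fix $|\xi|\le1$. Separating real and imaginary parts, and using \eqref{E:geom},
\[
|\zeta_i\cdot\overline{\zeta_j}|^2\le(|\rho(x_i,x_j)|+t^2)^2+4t^2\le\rho(x_i,x_j)^2+7t^2\le\exp(7t^2-cr_{ij}^2).
\]
The Gram matrix of the vectors $\zeta_i^{\otimes n}$ has entries $(\zeta_i\cdot\overline{\zeta_j})^n$, and its norm is at most its largest absolute row sum. Since $nt^2=A^2/(n\delta^2)$ and $n\delta^2\le1$, this norm is at most
\[
e^{7nt^2/2}\max_i\sum_je^{-cnr_{ij}^2/2}\le Ce^{7A^2/(2n\delta^2)}(n\delta^2)^{-d/2}\le Ce^{C/(nq^2)}.
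\]
The last step uses $1/(n\delta^2)\le1+1/(nq^2)$. Therefore $\sum_i|Q_i(\xi)|^2\le Ce^{C/(nq^2)}|\Lambda\omega^{\otimes n}|^2$. Integrating against $\chi$ and comparing with \eqref{E:low} proves the proposition. \qed

\subsection{Proof of Proposition \ref{P:circle}}
On the circle, $\rho=1-\eta+\eta\cos(\theta-\theta')$, where $\eta=\varrho^2/(\gamma^2+\varrho^2)$ stays in a compact subset of $(0,1)$. Thus $\rho^n=\sum_{k\in\mathbb Z}\mu_n(k)e^{\ii k(\theta-\theta')}$, where $\mu_n$ is the law of a sum of $n$ independent steps, equal to $\pm1$ with probability $\eta/2$ each and to $0$ otherwise. The sum $\sum_{j=1}^{2J}(-1)^je^{\ii\pi jk/J}$ equals $2J$ if $k$ is an odd multiple of $J$, and vanishes otherwise. Hence
\[
|\Lambda\omega^{\otimes n}|^2=2J\sum_{l\text{ odd}}(lJ)^{2r}\mu_n(lJ),
\]
which is zero for $n<J$.

Since $|1-\eta+\eta\cos\theta|\le e^{-c\theta^2}$ on $[-\pi,\pi]$, Fourier inversion gives $\sup_k\mu_n(k)\le C(n+1)^{-1/2}$. Split the walk into parts of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ steps. If it ends at $k$, then one part moves by at least $|k|/2$. Hoeffding's inequality for that part and the uniform bound for the other give $\mu_n(k)\le Cn^{-1/2}e^{-k^2/(8n)}$. With $y=J/\sqrt n$, it follows that
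\[
|\Lambda\omega^{\otimes n}|^2\le Cn^r\,y\sum_{l\ge1}(ly)^{2r}e^{-l^2y^2/8}
\le Cn^re^{-y^2/16}\,y\sum_{l\ge1}e^{-l^2y^2/32}\le Cn^re^{-y^2/16}.
\]
This is the asserted bound. \qed

\subsection{Proof of Proposition \ref{P:tail}}
The following lemma is also used in the proof of Theorem \ref{T:jump}.

\begin{lemma}\label{L:jump}
Let $\tau$ be the sum of a function in $\cW^1$ and a step function with finitely many jumps. Let $U,V,Y_1,\dots,Y_j$ be jointly Gaussian and centered, with variances at most $C_0$ and $\E U^2\ge\gamma^2$. Then
\[
\E\big[|\tau(U)-\tau(V)|^2Y_1^2\cdots Y_j^2\big]\le C\|U-V\|_{L^2},\qquad C=C(\tau,j,\gamma,C_0).
\]
\end{lemma}

\begin{proof}
Let $\delta=\|U-V\|_{L^2}$. The left side is bounded, so we may assume $\delta\le\gamma/2$. The $\cW^1$ part contributes $O(\delta^2)$ by H\"older's inequality. It remains to treat $\tau=\mathbf 1_{(t_0,\infty)}$. Write $V=(1+\beta)U+V'$ and $Y_l=\beta_lU+Y_l'$, with the primed variables independent of $U$. Then $|\beta|\le\delta/\gamma\le1/2$, $\|V'\|_{L^2}\le\delta$ and $|\beta_l|\le C$. Given the primed variables, $\tau(U)\ne\tau(V)$ forces $U$ to lie between $t_0$ and $(t_0-V')/(1+\beta)$. This interval has length at most $C(\delta+|V'|)$. The density of $U$ multiplied by $(1+|u|)^{2j}$ is bounded. So the expectation is at most $C\,\E[(\delta+|V'|)\prod_l(1+|Y_l'|)^2]\le C\delta$.
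\end{proof}

Now let $\tau=\sigma^{(k)}$, $s=s(x)$ and $E_n=\sum_{j\ge n}a_j(\tau,s)^2$. For $Z,Z'$ with correlation $1-\epsilon$, $0<\epsilon\le1$, identity \eqref{E:Mehler} gives
\[
I(\epsilon):=\tfrac12\E|\tau(sZ)-\tau(sZ')|^2=\sum_j\big(1-(1-\epsilon)^j\big)a_j(\tau,s)^2 .
\]
By Lemma \ref{L:jump}, $I(\epsilon)\le C\sqrt\epsilon$. Taking $\epsilon=1/n$ gives $E_n\le Cn^{-1/2}$.

Let $t_0$ be a jump of $\tau$. For small $\epsilon$, on the square $(t_0-\sqrt\epsilon,t_0)\times(t_0,t_0+\sqrt\epsilon)$ we have $|\tau(u)-\tau(v)|\ge c$, and the density of $(sZ,sZ')$ is at least $c\epsilon^{-1/2}$. Hence
\[
c\sqrt\epsilon\le I(\epsilon)\le\epsilon\sum_{j<n}j\,a_j(\tau,s)^2+E_n\le\epsilon\sum_{j=1}^nE_j+E_n\le C\epsilon\sqrt n+E_n .
\]
Choosing $\epsilon=\epsilon_0/n$ with a small fixed $\epsilon_0$ gives $E_n\ge cn^{-1/2}$. Therefore $E_n-E_{Bn}\ge cn^{-1/2}$ for a large fixed integer $B$. By \eqref{E:Mehler}, $a_{j+k}(\sigma,s)^2=s^{2k}a_j(\tau,s)^2j!/(j+k)!$. Summing over $n\le j<Bn$ proves the claim. All constants are uniform for $\gamma\le s\le\sqrt{\gamma^2+R^2}$. \qed

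\section{Proofs for Section \ref{S:deep} and the main results}\label{A:deep}

\subsection{Proof of Lemma \ref{L:chain}}
The map $W:H\to L^p$ is bounded for every finite $p$, so $f\in C^j(\R^d;L^p)$. If $\tau$ is smooth and all its derivatives grow polynomially, the claim follows from Taylor's formula and H\"older's inequality. This applies to the mollifications $\tau_\epsilon$ of any $\tau\in\cW^j$. For $i\le j$, we have $\tau_\epsilon^{(i)}\to\tau^{(i)}$ a.e., under a common polynomial bound. For $x$ in a compact set, the densities of $f(x)$ are dominated by a multiple of one Gaussian density, because $\gamma\le\|\phi(x)\|\le C$. Hence $\tau_\epsilon^{(i)}(f(x))\to\tau^{(i)}(f(x))$ in $L^4$, locally uniformly in $x$. So the right side of \eqref{E:Faa} for $\tau_\epsilon$ converges in $L^2$ to that for $\tau$, locally uniformly, for each $|\alpha|\le j$. This proves the lemma. \qed

\subsection{Proof of Proposition \ref{P:exp}}
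A radial expansion converges absolutely, since $|\rho|\le1$ and $\sum_tg_t(x)^2=F(x,x)$. Thus expansions can be multiplied term by term, and countably many can be added if the sum is finite on the diagonal. Their series multiply and add accordingly.

The kernel $\Sigma^{(1)}=\Theta^{(1)}$ has the single term $(s,1)$, and the constant $\gamma^2$ has the single term $(\gamma,0)$. For $\tau\in\{\sigma,\sigma'\}$, put $A_k^\tau(x)=a_k(\tau,s_\ell(x))s_\ell(x)^{-k}$. By \eqref{E:Mehler},
\begin{equation}\label{E:layer}
\E[\tau(f_\ell(x))\tau(f_\ell(y))]=\sum_{k\ge0}A_k^\tau(x)A_k^\tau(y)\,\Sigma^{(\ell)}(x,y)^k .
\end{equation}
The function $s_\ell=\|\phi_\ell\|\ge\gamma$ is radial and of class $C^m$. Also $a_k(\tau,\cdot)$ is smooth on $(0,\infty)$, as one sees by moving $s$ into the Gaussian density and $h_k$ by a change of variables. So $A_k^\tau$ is radial and of class $C^m$. By induction, \eqref{E:rec} and \eqref{E:layer} give radial expansions of $\Sigma^{(\ell)}$ and $\Theta^{(\ell)}$ whose series satisfy \eqref{E:series}. This proves the formula for $b_n$.

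The maps $\Psi$ and $(g_t\omega^{\otimes n_t})_t$ have the same inner products. Hence a linear isometry on the closed span of $\Psi(\Omega)$ sends the first to the second. The vector $\Lambda\Psi$ lies in this span, and $\Lambda$ commutes with bounded linear maps. This proves \eqref{E:split}.

Now let $\sigma$ be nonconstant. We construct the $G_\iota$ for $\Sigma^{(\ell)}$ by induction, starting with the single function $1$ for $\ell=2$. For $\ell\ge2$, the expansion of $\Sigma^{(\ell)}$ also contains the bias term $(\gamma,0)$. In the $k$th power in \eqref{E:layer}, $k\ge1$, choose $(G_\iota a_n(\sigma,s),n)$ in the first factor and the bias term in the other factors. This shows that $\Sigma^{(\ell+1)}$ contains the required terms, with the family
\[
\gamma^{k-1}A_k^\sigma G_\iota,\qquad k\ge1 .
\]
This family has no common zero, because at each $x$ some $a_k(\sigma,s_\ell(x))$ with $k\ge1$ is nonzero. The expansion of $\Theta^{(L)}$ contains that of $\Sigma^{(L)}$, so the same family serves for both.

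The function $\sum_\iota G_\iota^2$ is positive and lower semicontinuous, so it has a positive lower bound on $\Omega$. This gives the first inequality in \eqref{E:compare}. For the second, \eqref{E:series} and \eqref{E:Mehler} show that the coefficient of $z^n$ in $T_2$ is $(n+1)a_n(\sigma,s)^2$ for $n\ge1$. For $\ell\ge2$ we have $S_\ell(0)\ge\gamma^2$, and hence, coefficientwise,
\[
T_{\ell+1}\ge T_\ell\sum_{k\ge0}\gamma^{2k}A_k^{\sigma'}(x)^2 .
\]
The last sum is again positive and lower semicontinuous, and induction completes the proof. \qed

\subsection{Proof of Theorem \ref{T:pos}}
Let $\sigma$ be non-polynomial. By \eqref{E:form}, it suffices to show that $\Lambda\Psi=0$ implies $\Lambda=0$. If $\Lambda\Psi=0$, then by Proposition \ref{P:exp} each functional $u\mapsto\Lambda(G_\iota u)$ satisfies the hypothesis of Proposition \ref{P:dense}, and so vanishes. By compactness, there is a finite set $I$ such that $G=\sum_{\iota\in I}G_\iota^2>0$ on $\Omega$. Then for every $u\in C^m(\Omega)$,
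\[
\Lambda u=\sum_{\iota\in I}\Lambda\big(G_\iota\cdot G_\iota u/G\big)=0 .
\]
If $\sigma$ is a polynomial, then each expectation in \eqref{E:rec} is a polynomial in the entries of the covariance matrix of $(f_\ell(x),f_\ell(y))$. By induction, $K$ is a polynomial in $(x,y)$. So the rank of $K(X)$ is bounded independently of $X$. \qed

\subsection{Proof of Theorem \ref{T:main}}
(i) Let $\Lambda u=\sum_iw_i\cA_iu(x_i)$. The functional $u\mapsto\Lambda(g_tu)$ has the form considered in Proposition \ref{P:lower}. By the Leibniz rule, its coefficient of $\partial^\alpha u(x_i)$ is $w_ig_t(x_i)c_{i\alpha}$ when $|\alpha|=m_i$. Keeping only these coefficients, we get for $n_t\ge C/q$
\[
|\Lambda(g_t\omega^{\otimes n_t})|^2\ge c\,e^{-C/(n_tq^2)}\sum_in_t^{m_i}p_i^2g_t(x_i)^2w_i^2 .
\]
Summing over $t$ and using \eqref{E:form} and Proposition \ref{P:exp},
\[
w^\top K(X)w\ge c\sum_ip_i^2w_i^2\sum_{n\ge C/q}n^{m_i}e^{-C/(nq^2)}b_n(x_i).
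\]
We may assume $C\ge1$ and $c\le1/C$. The inner sum is then at least $\Phi_{m_i}(x_i,cq)$.

(ii) Let $\varrho=|x|$ and $J=\lfloor2\varrho/q\rfloor\ge R_0/q$, and take $x_j$ and $\Lambda$ from Proposition \ref{P:circle}. The separation of these points is $2\varrho\sin(\pi/(2J))\ge2\varrho/J\ge q$. Each $g_t$ is radial, so $\Lambda(g_t\omega^{\otimes n})=g_t(x)\Lambda\omega^{\otimes n}$. By \eqref{E:split} and Proposition \ref{P:circle},
\[
\|\Lambda\Psi\|^2=\sum_nb_n(x)|\Lambda\omega^{\otimes n}|^2\le C\sum_{n\ge J}n^re^{-J^2/(16n)}b_n(x)\le C\,\Phi_r(x,4q/R_0).
\]
By the binomial theorem, the principal part of $\partial_\theta^r$ at $x_j$ has size $p_j'\ge\varrho^r\ge R_0^m$. Take $\cA_j=\partial_\theta^r/p_j'$ and $w_j=(-1)^jp_j'/\sqrt{2J}$. Then $w^\top K(X)w=\|\Lambda\Psi\|^2$ and $|w|\ge R_0^m$. Since $\Phi_r(x,\cdot)$ is nondecreasing, the claim follows. \qed

\subsection{Proof of Theorem \ref{T:jump}}
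(i) For $q\le1$, inequality \eqref{E:compare} and Proposition \ref{P:tail} give
\[
\Phi_r(x,q)\ge e^{-1}q^{-2r}\sum_{n\ge q^{-2}}b_n(x)\ge c\,q^{\nu-2r},\qquad x\in\Omega .
\]
Now apply Theorem \ref{T:main}(i).

(ii) We first show by induction that $\phi_\ell\in C^{k,1/2}(\Omega)$ and $\psi_\ell\in C^{k-1,1/2}(\Omega)$. This is clear for $\ell=1$. By Lemma \ref{L:chain}, the derivatives of $\sigma(f_\ell)$ up to order $k$, and those of $\sigma'(f_\ell)$ up to order $k-1$, are finite sums of products
\[
\sigma^{(i)}(f_\ell)\prod_B\partial^Bf_\ell,\qquad i\le k,\quad|B|\le k .
\]
To compare such a product at $x$ and $y$, change one factor at a time. Changing the first factor costs at most $C|x-y|^{1/2}$ in $L^2$, by Lemma \ref{L:jump} and $\|f_\ell(x)-f_\ell(y)\|_{L^2}\le C|x-y|$. The increment of any other factor is Gaussian, with standard deviation at most $C|x-y|^{1/2}$ by the induction hypothesis, so H\"older's inequality gives the same bound. This proves the claim for $\phi_{\ell+1}$ and, by the Leibniz rule, for $\psi_{\ell+1}$.

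Thus $\Psi\in C^{j,1/2}(\Omega)$ with $j=(\nu-1)/2$, and $m\le j\le k$. Choose $\binom{k+d}d+1$ of the points in the hypothesis. By counting dimensions, there is a unit vector $w$ supported on them such that $\Lambda u=\sum_iw_i\cA_iu(x_i)$ vanishes on polynomials of degree at most $k$. Let $P$ be the Taylor polynomial of $\Psi$ of degree $j$ at one of these points. At each chosen point, $\|\partial^\alpha(\Psi-P)(x_i)\|\le Ch^{\nu/2-|\alpha|}$ for $|\alpha|\le j$. Hence $\|\Lambda\Psi\|=\|\Lambda(\Psi-P)\|\le C\kappa h^{\nu/2-r}$, and \eqref{E:form} gives the result. \qed

\subsection{Proof of Theorem \ref{T:sine}}
By \eqref{E:two}, it suffices to prove $\log(1/\Phi_r(x,1/t))\asymp t\log_{L-1}t$ as $t\to\infty$, uniformly in $x\in\Omega$. For $\sigma=\sin$, the recursion \eqref{E:series} reads
\[
S_{\ell+1}=\gamma^2+e^{-s_\ell^2}\sinh S_\ell,\qquad T_{\ell+1}=S_{\ell+1}+e^{-s_\ell^2}T_\ell\cosh S_\ell,\qquad\gamma\le s_\ell\le C .
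\]
These are entire functions of $z$, and $S_\ell\le T_\ell$ coefficientwise.

For the upper bound on the profile, note that $T_{\ell+1}(z)\le Ce^{2T_\ell(z)}$ for $z\ge0$. Take $z=(\log_{L-2}n)^{1/2}$ and let $n\to\infty$. By induction, $T_\ell(z)=o(\log_{L-1-\ell}n)$ for $1\le\ell\le L-1$. So $T_L(z)\le e^n$ for large $n$, and
\[
b_n(x)\le T_L(z)z^{-n}\le\exp\big(n-\tfrac12n\log_{L-1}n\big).
\]
Summing over $n\ge t$ gives $\Phi_r(x,1/t)\le\exp(-ct\log_{L-1}t)$ for large $t$.

For the lower bound, let $k_\ell$ be the least odd integer that is at least $\log_{L-1-\ell}t$, for $1\le\ell\le L-2$. Let $k_{L-1}$ be the least positive odd integer such that $n:=k_1\cdots k_{L-1}\ge t$. For large $t$,
\[
n\le2t,\qquad\log k_1\le2\log_{L-1}t,\qquad\log k_{\ell+1}\le2k_\ell\quad(1\le\ell\le L-2).
\]
Put $n_\ell=k_\ell\cdots k_{L-1}$ and $n_L=1$. Since $k_\ell$ is odd, $S_{\ell+1}\ge cS_\ell^{k_\ell}/k_\ell!$ coefficientwise. Hence $S_{\ell+1}^{n_{\ell+1}}\ge c^{n_{\ell+1}}k_\ell^{-n_\ell}S_\ell^{n_\ell}$. Iterating down to $S_1^n=s^{2n}z^n$ gives
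\[
b_n(x)\ge\exp\Big(-Cn-\sum_{\ell=1}^{L-1}n_\ell\log k_\ell\Big)\ge\exp(-Ct\log_{L-1}t),
\]
where we used $n_{\ell+1}\log k_{\ell+1}\le2n_\ell\le2n$. Since $n\ge t$, we have $\Phi_r(x,1/t)\ge e^{-t}b_n(x)$, which completes the proof. \qed

\end{document}
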